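# Robust Phase Retrieval with Convex Loss Functions: Norms Adapted to a Gaussian Measurement Matrix Correct Any Outlier Fraction Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many outliers can be corrected exactly by changing the loss function in real phase retrieval, a setting for which Yazawa, Kume and Yamada proposed nonconvex DC (Difference-of-Convex) losses. The inliers are noiseless and the outliers are adversarial. For a Gaussian matrix $A\in\mathbb R^{n\times d}$, the $\ell_1$ loss is known to break down at the outlier fraction $p^\star\approx0.1185$. We show that convexity is not the cause. If $n\ge C(\epsilon)d$, then with high probability there is a norm, depending on $A$ but not on the observations, that corrects $(1/2-\epsilon)n$ outliers for all signals. The fraction $1/2$ is optimal. This is an existence result: $C(\epsilon)$ is very large, and we give no efficient way to evaluate the norm. For a block-structured random matrix, we obtain the same guarantee with an explicit norm that splits into blocks of size depending only on $\epsilon$. In the opposite direction, for every $A$, no sum of nonnegative Lipschitz univariate losses vanishing at zero, such as MCP or the capped $\ell_1$ loss, corrects a fraction above $p^\star+O(d^{-1/4})$.

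## I. Introduction

Robust phase retrieval asks for a signal $x^\star\in\mathbb R^d$, up to sign, given a matrix $A=[a_1,\dots,a_n]^\top$ and the observation
$$b=(Ax^\star)\odot(Ax^\star)-e,\qquad \|e\|_0\le K. \tag{1}$$
Here $\odot$ is the entry-wise product, and $\|e\|_0$ counts the nonzero entries of $e$. The positions and values of these outliers are arbitrary. A standard estimator solves
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ \Phi(x):=\varphi\big((Ax)\odot(Ax)-b\big) \tag{2}$$
with the $\ell_1$ norm as the loss $\varphi$ [2]. For Gaussian $A$ and large $n/d$, this choice corrects every outlier fraction below $p^\star\approx0.1185$ and fails above it [4].

To go beyond the $\ell_1$ norm, Yazawa, Kume and Yamada [1] proposed (2) with a general, possibly nonseparable, DC loss. Their main nonconvex examples are MCP, the capped $\ell_1$ loss and the trimmed $\ell_1$ loss, all of which limit the penalty on large residuals. They prove subsequential convergence of a variable smoothing algorithm to critical points, and they support the gain in robustness by experiments. Their model raises the following problem.

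**Problem I.1.** How many outliers can (2) correct exactly, and how much of the gain over the $\ell_1$ norm requires a nonconvex loss?

In this paper, we show that nonconvexity is not needed to reach the optimal outlier fraction, provided that the loss may depend on $A$. We also show that it does not improve the asymptotic fraction as long as the loss is separable and Lipschitz. Table I summarizes the results. The main one is Theorem III.6.

**Table I.** Fractions $p$ of adversarial outliers that (2) corrects exactly. Statements about random matrices hold with high probability for $n\ge C(p)d$.

| Loss | Convex | Matrix | Fraction | Reference |
|---|---|---|---|---|
| $\ell_1$ norm | yes | Gaussian | every $p<p^\star$ | [4] |
| Separable, nonnegative, Lipschitz (MCP, capped $\ell_1$) | not required | arbitrary | at most $p^\star+O(d^{-1/4})$ | Theorem IV.1 |
| Trimmed $\ell_1$ | no | Gaussian | every $p<1/2$ | Remark II.2 |
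| Norm adapted to $A$ | yes | Gaussian | every $p<1/2$ | Theorem III.6 |
| Explicit block-separable norm | yes | block Gaussian | every $p<1/2$ | Theorem III.10 |

**Related works.** The closest results are due to Huang, Li and Xu. They found the threshold $p^\star$ for (2) with the $\ell_1$ loss [4], and for its PhaseLift relaxation when the outliers have a fixed support and random signs [5]. Hand [3] had shown that PhaseLift tolerates a small constant fraction of arbitrary errors.

For linear Gaussian measurements, the $\ell_1$ threshold is about $0.239$ [6], and the non-Lipschitz $\ell_q$ losses approach $1/2$ as $q\to0$ [7]. Traonmilin, Gribonval and Vaiter [8] proved that the $\ell_1$ norm is an optimal convex regularizer for sparse recovery under criteria that do not depend on the matrix. They mention matrix-dependent regularizers as a possibility. Chen and Gu [9] showed that a class of weakly convex separable penalties has the same null space constant as the $\ell_1$ norm, and one step of Theorem IV.1 extends that observation.

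Our proofs borrow several ideas. Assumption III.1 is an approximate form of Kashin's representation [10], and Definition III.2 resembles coding for memories with stuck cells [11]. Section III-C follows the pattern of concatenated codes with generalized minimum distance decoding [12]. Theorem IV.1 uses the radial isotropic position of Barthe and Forster [13], [14].

**Notation.** We write $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. On the measurement space $\mathbb R^n$ we also use the *normalized* quantities
$$\langle y,z\rangle_n:=\frac1n\sum_iy_iz_i,\qquad \|z\|_q:=\Big(\frac1n\sum_i|z_i|^q\Big)^{1/q}\quad(1\le q<\infty).$$
For $T\subset[n]$, the vector $z_T$ equals $z$ on $T$ and zero elsewhere. The sets $\mathbb R^T$ and $[-1,1]^T$ consist of vectors of $\mathbb R^n$ that vanish outside $T$. For a symmetric $d\times d$ matrix $X$, we write $\|X\|_*$ for the nuclear norm and set
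$$\mathcal A(X):=(a_i^\top Xa_i)_{i\in[n]},\qquad \nu(y):=\max_{\|X\|_*\le1}\langle y,\mathcal A(X)\rangle_n .$$
The function $\nu$ is a seminorm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## II. Preliminary

**Definition II.1 (Correction of outliers).** The pair $(A,\varphi)$ *corrects $K$ outliers* if, for all $x^\star$ and $b$ as in (1), the minimizers of (2) are exactly $\pm x^\star$.

The substitution $u=x-x^\star$, $v=x+x^\star$ shows that this is equivalent to
$$\varphi\big(e+(Au)\odot(Av)\big)>\varphi(e)\qquad(u,v\ne0,\ \|e\|_0\le K). \tag{3}$$

**Remark II.2 (The best possible number).** Let $n\ge 2d-1$, and let $K$ be an integer. Nonzero $u$ and $v$ can be chosen so that $(Au)\odot(Av)$ has $2d-2$ zeros. Hence no method corrects $K$ outliers unless $n\ge2K+2d-1$. For Gaussian $A$, almost surely no such vector has more than $2d-2$ zeros. The trimmed $\ell_1$ loss, which sums the $n-K$ smallest magnitudes, then satisfies (3) whenever $n\ge2K+2d-1$.

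Our constructions have a stronger property.

**Definition II.3 (Sharp pair).** Let $\varphi$ be a norm and $c>0$. The pair $(A,\varphi)$ is *$(K,c)$-sharp* if $\varphi(\mathcal A(xx^\top))\le4\|x\|^2$ for all $x$, and
$$\varphi\big(e+\mathcal A(\Delta)\big)\ge\varphi(e)+c\|\Delta\|_* \tag{4}$$
whenever $\|e\|_0\le K$ and the symmetric matrix $\Delta$ has at most one negative eigenvalue.

For a convex loss, the DC composite critical points of [1] are the points where the limiting subdifferential of $\Phi$ contains $0$. We call them critical points. The algorithm of [1] is
$$x_{k+1}=x_k-\gamma_k\nabla\Phi_k(x_k),$$
where $\Phi_k$ is obtained from $\Phi$ by replacing $\varphi$ with its Moreau envelope ${}^{\mu_k}\varphi$. The sequence $(\mu_k)$ is nonincreasing, tends to zero and is not summable. We take $\gamma_k$ from Armijo backtracking with a constant initial guess.

**Fact II.4 ([1, Thm. III.1 and Appendix E]).** Let $\varphi$ be convex and $L_\varphi$-Lipschitz for the Euclidean norm.

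(a) For $0\le\mu'\le\mu$, we have ${}^{\mu}\varphi\le{}^{\mu'}\varphi\le{}^{\mu}\varphi+(\mu-\mu')L_\varphi^2$, where ${}^0\varphi:=\varphi$.

(b) If $x_k\to\bar x$ and $\nabla\Phi_k(x_k)\to0$ along a subsequence, then $\bar x$ is critical.

The next lemma follows standard arguments for sharp weakly convex functions [2], [15]. Put $\operatorname{dist}(x):=\min_\pm\|x\pm x^\star\|$.

**Lemma II.5 (Consequences of sharpness).** Let $(A,\varphi)$ be $(K,c)$-sharp, and let $b$ satisfy (1).

(a) The pair corrects $K$ outliers, and $x^\star x^{\star\top}$ is the unique solution of the convex problem
$$\underset{X\succeq0}{\text{minimize}}\ \ \varphi(\mathcal A(X)-b). \tag{5}$$
If $b$ is replaced by any $\tilde b$, every solution $\hat X$ satisfies $\|\hat X-x^\star x^{\star\top}\|_*\le2\varphi(\tilde b-b)/c$.

(b) No critical point of $\Phi$ satisfies $0<\operatorname{dist}(x)<c\|x^\star\|/4$.

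(c) If $\Phi(x_1)+\mu_1L_\varphi^2<\Phi(x^\star)+c^2\|x^\star\|^2/4$, then the algorithm above gives $\operatorname{dist}(x_k)\to0$.

*Proof.* See Appendix A. ∎

**Fact II.6 (Gaussian quadratic forms).** For $a\sim\mathcal N(0,I_d)$ and symmetric $X\neq0$, let $Q_X:=a^\top Xa$ and
$$\sigma(X)^2:=\mathbb EQ_X^2=(\operatorname{tr}X)^2+2\|X\|_F^2 .$$

(a) (Hypercontractivity [16, Ch. 5]) $(\mathbb E|Q_X|^8)^{1/8}\le7\sigma(X)$.

(b) (Carbery–Wright [17]) There is an absolute constant $C_1\geq 1$ such that $\mathbb P(|Q_X|\le s\,\sigma(X))\le C_1\sqrt s$ for all $s>0$.

## III. Convex Loss Functions for Outlier Fractions up to One Half

### A. Design of a Norm from a Rewritable Set

We design the loss through its dual unit ball. The only property of $A$ that we use is that every vector can be imitated, up to a small error in $\nu$, on any large set of coordinates.

**Assumption III.1 (Representation assumption).** Let $\epsilon\in(0,1/2)$, $L\ge1$ and $\eta>0$. For every $y\in\mathbb R^n$ and every $U\subset[n]$ with $\#U\ge\epsilon n$, there is $u\in\mathbb R^U$ such that
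$$\|u\|_\infty\le L\|y\|_{4/3},\qquad \nu(y-u)\le\eta\|y\|_\infty .$$

By the minimax theorem, this is equivalent to requiring, for all such $y$, $U$ and all symmetric $X$,
$$\langle y,\mathcal A(X)\rangle_n\le L\|y\|_{4/3}\|\mathcal A(X)_U\|_1+\eta\|y\|_\infty\|X\|_* . \tag{6}$$

**Definition III.2 (Rewritable set).** Let $I\subset[n]$. A set $B\subset[-1,1]^I$ containing $0$ is *$(K,\alpha,\tau)$-rewritable* if the following holds. For all $y\in B$, all $T\subset I$ with $\#T\le K$, and all $z\in[-\alpha,\alpha]^n$, there is $y'\in B$ with
$$y'_T=y_T,\qquad \nu(y'-z)\le\tau .$$

One may view $y$ as a memory with cells of bounded amplitude. An adversary freezes $K$ cells and names a message $z$, which has to be stored by changing the other cells. Assumption III.1 allows this once. The difficulty is to continue forever, because compensating for the frozen cells can multiply the amplitude at every round.

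**Theorem III.3 (Existence of a rewritable set).** There are $\alpha,\Lambda>0$, depending only on $\epsilon$ and $L$, with the following property. Under Assumption III.1, there is a $((1/2-\epsilon)n,\alpha,\Lambda\eta)$-rewritable set $B\subset[-1,1]^n$ that contains a neighborhood of $0$.

*Proof.* See Appendix B. ∎

The proof collects the remains of old messages in one vector of bounded energy. To keep us from lowering this energy, the adversary has to freeze at least half of a fixed set of cells, which we call the core. While it does so, it has a smaller budget outside the core, and we store messages there recursively.

**Corollary III.4.** With $B$ as in Theorem III.3, the function $\varphi(w):=\sup_{y\in B}|\langle y,w\rangle_n|$ is a norm with $\varphi\le\|\cdot\|_1$. For all symmetric $X$ and all $e$ with $\|e\|_0\le(1/2-\epsilon)n$,
$$\varphi(e+\mathcal A(X))\ge\varphi(e)+\alpha\|\mathcal A(X)\|_1-\Lambda\eta\|X\|_* . \tag{7}$$

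*Proof.* The first claim holds because $B$ lies in the cube and contains a neighborhood of $0$. Let $w:=\mathcal A(X)$, $y\in B$ and $s\in\{\pm1\}$. Apply Definition III.2 with $T:=\operatorname{supp}e$ and $z:=s\alpha\operatorname{sign}(w)$. Then
$$\varphi(e+w)\ge s\langle y',e+w\rangle_n\ge s\langle y,e\rangle_n+\alpha\|w\|_1-\Lambda\eta\|X\|_* .$$
Take the supremum over $y$ and $s$. ∎

### B. Recovery Guarantee for Gaussian Measurements

The constants $\alpha$ and $\Lambda$ do not depend on $\eta$. For Gaussian matrices, oversampling makes $\eta$ small while $L$ stays fixed.

**Proposition III.5 (Sufficient condition for Assumption III.1).** For each $\epsilon\in(0,1/2)$ there is $L=O(\epsilon^{-3})$ with the following property. For each $\eta>0$ there are $C,c'>0$ such that, if $A$ is Gaussian and $n\ge Cd$, then with probability at least $1-e^{-c'n}$:

(a) Assumption III.1 holds with $(\epsilon,L,\eta)$;

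(b) $\|\mathcal A(\Delta)\|_1\ge\|\Delta\|_*/L$ for every symmetric $\Delta$ with at most one negative eigenvalue;

(c) $\|A\|_{\rm op}\le2\sqrt n$.

*Proof.* See Appendix C. ∎

**Theorem III.6 (Main theorem).** For every $\epsilon\in(0,1/2)$ there are $C,c,c'>0$, depending only on $\epsilon$, such that the following holds. If $A\in\mathbb R^{n\times d}$ is Gaussian and $n\ge Cd$, then with probability at least $1-e^{-c'n}$ there is a norm $\varphi\le\|\cdot\|_1$, depending only on $A$ and $\epsilon$, for which $(A,\varphi)$ is $((1/2-\epsilon)n,c)$-sharp. In particular, both (2) and (5) recover every signal in the presence of any $(1/2-\epsilon)n$ outliers.

*Proof.* Take $L$ from Proposition III.5, then $\alpha,\Lambda$ from Theorem III.3, and then $\eta:=\alpha/(2L\Lambda)$. On the event of Proposition III.5, inequality (7) and part (b) give (4) with $c:=\alpha/(2L)$. Part (c) gives $\varphi(\mathcal A(xx^\top))\le\|Ax\|^2/n\le4\|x\|^2$. ∎

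**Remark III.7 (Scope of Theorem III.6).**

(a) The fraction $1/2$ and the order $n=O(d)$ are optimal by Remark II.2. The relative radius $c/4$ in Lemma II.5(b) depends neither on the dimension nor on the size of the outliers.

(b) The proof gives $C$ and $1/c$ that are exponential in a power of $1/\epsilon$. The trimmed $\ell_1$ loss needs only about $d/\epsilon$ measurements.

(c) We do not show that $\varphi$ or its proximity operator can be computed efficiently. The next subsection addresses this for a different matrix.

### C. An Explicit Norm for Structured Measurements

If the outlier-free observations lie in a low-dimensional subspace, a shorter route is available. We build a DC loss whose concave part is constant along that subspace, and then delete the concave part.

Let $(\mathcal V,\|\cdot\|_{\mathcal V})$ be a normed space of dimension $q\le m$. Let $\mathcal C:\mathcal V\to\mathbb R^m$ be linear, and suppose that any $q$ entries of $\mathcal CZ$ determine $Z$. Choose $M$ such that $\|Z\|_{\mathcal V}\le M\sum_{i\in D}|(\mathcal CZ)_i|$ for all $Z$ and all $D\subset[m]$ with $\#D=q$.

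Call $S\subset[m]$ *admissible* if $\omega_S:=\#S-(m+q-1)/2>0$. This forces $\#S\ge q$. For admissible $S$, let $P_Sz\in\mathcal V$ be the least-squares fit to the entries of $z$ in $S$. Define
$$R_S(z):=M\sum_{i\in S}|z_i-(\mathcal CP_Sz)_i|,\qquad \psi_0(z):=\max\Big\{0,\ \max_S\omega_S\big(\|P_Sz\|_{\mathcal V}-R_S(z)\big)\Big\},$$
$$\psi:=\psi_0+\sum_S\omega_SR_S, \tag{8}$$
where $S$ ranges over the admissible sets.

**Lemma III.8.** The function $\psi$ is a norm. For all $Z\in\mathcal V$ and $e\in\mathbb R^m$, we have $\psi(\mathcal CZ)=\frac{m-q+1}2\|Z\|_{\mathcal V}$ and
$$\psi(e+\mathcal CZ)\ge\psi(e)+\Big(\frac{m-q+1}2-\|e\|_0\Big)\|Z\|_{\mathcal V}. \tag{9}$$

*Proof.* See Appendix D. ∎

**Example III.9 (A norm that attains the best possible number).** Let $n\ge2d-1$ and $a_i:=(1,t_i,\dots,t_i^{d-1})^\top$ with distinct $t_i$. For $u,v\ne0$, the vector $(Au)\odot(Av)$ lists the values of a nonzero polynomial of degree at most $2d-2$. Lemma III.8 with $m=n$ and $q=2d-1$ gives (3) whenever $n\ge2K+2d-1$. This matches Remark II.2 exactly.

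Formula (8) has exponentially many terms, so we now use it only on blocks of fixed size. Given $\epsilon\in(0,1/2)$, set
$$r:=\lceil128(28/\epsilon)^2\rceil,\qquad q:=r(r+1)/2,\qquad m:=\lceil q/\epsilon\rceil .$$
Choose $c_1,\dots,c_m\in\mathbb R^r$ such that any $q$ of the matrices $c_lc_l^\top$ are linearly independent, as is true for generic vectors. Let $\psi$ be the norm (8) for the map $\mathcal CZ:=(c_l^\top Zc_l)_l$ on symmetric $r\times r$ matrices with the nuclear norm.

**Theorem III.10 (Block-separable norm).** Let $N\ge d$ and $n:=mN$. Let $G_1,\dots,G_N\in\mathbb R^{r\times d}$ have independent $\mathcal N(0,1/r)$ entries, and let $A$ have the measurement vectors $a_{j,l}:=G_j^\top c_l$. For $z=(z^{(1)},\dots,z^{(N)})\in(\mathbb R^m)^N$, set
$$\varphi(z):=\frac1n\sum_{j=1}^N\psi(z^{(j)}).$$
With probability at least $1-2e^{-N}$, the pair $(A,\varphi)$ is $((1/2-\epsilon)n,\epsilon/4)$-sharp.

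*Proof.* See Appendix D. ∎

For fixed $\epsilon$, the proximity operator of this norm splits into $N$ convex problems of constant size, and (5) is a semidefinite program of size polynomial in $n$. The constant is exponential in $m$, so we do not claim that the method is practical.

## IV. Limit of Separable Loss Functions

The norms above couple different measurements, as the trimmed $\ell_1$ loss does. We now show that some coupling is necessary for Lipschitz losses.

Let $\zeta_\rho$ be the product of two standard normal variables with correlation $\rho$. Define $t_\rho$ by
$$\mathbb E\big[|\zeta_\rho|\,\mathbf 1\{|\zeta_\rho|>t_\rho\}\big]=\tfrac12\mathbb E|\zeta_\rho|,$$
and put
$$p(\rho):=\mathbb P(|\zeta_\rho|>t_\rho),\qquad p^\star:=\inf_{0\le\rho\le1}p(\rho).$$
This is the constant $p^\star\approx0.1185$ computed in [4], [5].

**Theorem IV.1 (Bound for every matrix).** There is an absolute constant $C_0$ with the following property. Let $A\in\mathbb R^{n\times d}$ be arbitrary, and let $\varphi(z)=\sum_i\ell_i(z_i)$, where each $\ell_i$ is Lipschitz and $\ell_i\ge\ell_i(0)=0$. If $(A,\varphi)$ corrects $K$ outliers, then
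$$K/n\le p^\star+C_0d^{-1/4}.$$

*Proof.* See Appendix E. ∎

**Remark IV.2 (Scope of Theorem IV.1).**

(a) The functions $\ell_i$ may depend on $A$. The theorem covers MCP, the capped $\ell_1$ loss, the Cauchy loss and the log-sum penalty, with any parameters chosen before $b$ is seen.

(b) The constant $p^\star$ cannot be lowered, because Gaussian matrices with the $\ell_1$ loss approach it [4, Thm. 3].

(c) The theorem concerns exact recovery under adversarial outliers. It does not rule out approximate recovery, and it does not conflict with the gains that [1] observes for random outliers.

## V. Conclusion

For exact recovery under adversarial outliers, nonnegative separable Lipschitz losses cannot asymptotically exceed the $\ell_1$ threshold, whatever the matrix. A norm adapted to a Gaussian matrix corrects every fraction below $1/2$ from $O(d)$ measurements, and an explicit block-separable norm does so for a structured matrix. Two questions remain for Gaussian matrices: the smallest ratio $n/d$ that a convex loss needs as $\epsilon\to0$, and the largest fraction that an efficiently computable convex loss can correct.

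## Appendix A: Proof of Lemma II.5

(a) For $X\succeq0$, the matrix $\Delta:=X-x^\star x^{\star\top}$ has at most one negative eigenvalue, and $\mathcal A(X)-b=e+\mathcal A(\Delta)$. Thus (4) gives the claim on (5). Taking $X=xx^\top$ gives the claim on (2). Replacing $b$ by $\tilde b$ changes every cost value by at most $\varphi(\tilde b-b)$, which yields the error bound.

(b) Since $\|xx^\top-x^\star x^{\star\top}\|_*=\|x-x^\star\|\,\|x+x^\star\|\ge\|x^\star\|\operatorname{dist}(x)$, we have
$$\Phi(x)-\Phi(x^\star)\ge c\|x^\star\|\operatorname{dist}(x). \tag{10}$$
Let $x$ be critical. By the chain rule [20, Thm. 10.6], some subgradient of $\varphi$ at $\mathcal A(xx^\top)-b$ is orthogonal to $\mathcal A(xu^\top+ux^\top)$ for all $u$. Hence
$$\Phi(x+u)\ge\Phi(x)-\varphi(\mathcal A(uu^\top))\ge\Phi(x)-4\|u\|^2 .$$
Choose $u$ so that $x+u$ is the nearer of $\pm x^\star$. Then (10) gives $c\|x^\star\|\operatorname{dist}(x)\le4\operatorname{dist}(x)^2$.

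(c) Put $V_k:=\Phi_k(x_k)+\mu_kL_\varphi^2$. By Fact II.4(a) and the Armijo condition with parameter $c_A>0$,
$$\Phi(x_k)\le V_k\le\Phi(x_k)+\mu_kL_\varphi^2,\qquad V_{k+1}\le V_k-c_A\gamma_k\|\nabla\Phi_k(x_k)\|^2 .$$
By (10) and the hypothesis, $\sup_k\operatorname{dist}(x_k)<c\|x^\star\|/4$.

The iterates and their gradients are therefore bounded, so all trial points of the backtracking lie in a fixed ball. On this ball $\nabla\Phi_k$ is $O(1/\mu_k)$-Lipschitz, which implies $\inf_k\gamma_k/\mu_k>0$. As $\sum_k\mu_k=\infty$, we obtain $\liminf_k\|\nabla\Phi_k(x_k)\|=0$.

By Fact II.4(b) and part (b), a subsequence converges to $x^\star$ or $-x^\star$. The monotone sequence $V_k$ thus tends to $\Phi(x^\star)$, and (10) finishes the proof. ∎

## Appendix B: Proof of Theorem III.3

Fix the constants
$$\theta:=\min\{\epsilon/4,(100L)^{-4}\},\quad \kappa:=\theta^3,\quad \gamma:=\kappa^2/4,\quad \beta:=\gamma/(4L),\quad \lambda:=\eta/\kappa .$$
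Consider $I\subset[n]$ and a real number $K\ge0$ with
$$\#I\ge2K+2\epsilon n. \tag{11}$$
Define
$$\mathcal P:=\{h\in[-1,1]^I:\nu(h)\le\lambda,\ \|h\|_2^2\le\theta\},\qquad \mathcal P_0:=\{h\in\mathcal P:\|h\|_2^2\le\theta-\gamma\}.$$
For $h\in\mathcal P$, let $S(h):=\{i:|h_i|>1/2\}$. Then $\#S(h)\le4\theta n\le\epsilon n$. By (11),
$$\#\big(I\setminus(T\cup T'\cup S(h))\big)\ge\epsilon n\qquad\text{whenever }\#T,\#T'\le K. \tag{12}$$

We say that a set $T\subset I$ with $\#T\le K$ *blocks* $h\in\mathcal P$ if no element of $\mathcal P_0$ agrees with $h$ on $T$. In particular, no set blocks an element of $\mathcal P_0$.

**Lemma B.1 (Common core of the blocking sets).** Suppose that some set blocks $h\in\mathcal P$. Then there is a set $J$ with $S(h)\subset J\subset I$ and $\#J\ge\theta n/2$ such that every set $T$ blocking $h$ satisfies $\#(T\cap J)\ge\#J/2$.

*Proof.* Write $S:=S(h)$.

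**Step 1: A multiplier for each blocking set.** Let $T$ block $h$, and put
$$F:=I\setminus(T\cup S),\qquad \mathcal Q:=\{h'\in[-1,1]^I:h'_T=h_T\}.$$
Every $h'\in\mathcal Q$ with $\nu(h')\le\lambda$ satisfies $\langle h,h-h'\rangle_n\le\kappa$. Otherwise $h'':=h+(\kappa/4)(h'-h)$ would satisfy
$$\|h''\|_2^2\le\theta-\kappa^2/2+\kappa^2/4=\theta-\gamma,$$
so it would be an element of $\mathcal P_0$ agreeing with $h$ on $T$.

By (12) and Assumption III.1, there is $u\in\mathbb R^F$ with $\|u\|_\infty\le L\sqrt\theta\le1/2$ and $\nu(h-u)\le\eta=\kappa\lambda$. Thus $h-u\in\mathcal Q$ is a Slater point for the constraint $\nu(h')\le\lambda$. Lagrange duality gives $t\ge0$ such that
$$\langle h,h-h'\rangle_n+t(\lambda-\nu(h'))\le\kappa\qquad(h'\in\mathcal Q).$$
Now $-t\nu(h')=\min_{\|X\|_*\le t}\langle\mathcal A(X),h'\rangle_n$. The minimax theorem therefore gives $X$ with $\|X\|_*\le t$ such that $v:=\mathcal A(X)$ satisfies
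$$\langle h,h-h'\rangle_n+\langle v,h'\rangle_n+t\lambda\le\kappa\qquad(h'\in\mathcal Q). \tag{13}$$

**Step 2: Estimates for the multiplier.** The choice $h'=h-u$ in (13) gives $(1-\kappa)t\lambda\le\kappa+\sqrt\theta/2$, so $t\lambda\le1$. Together with the choice $h'=h$, this yields
$$\eta\|X\|_*\le\kappa,\qquad \langle v,h\rangle_n\le\kappa. \tag{14}$$
Since $\nu(h)\le\lambda$, we have $\langle v,h\rangle_n+t\lambda\ge0$. Subtracting this from (13) gives
$$\langle h-v,h-h'\rangle_n\le\kappa\qquad(h'\in\mathcal Q). \tag{15}$$
Take $h-h'=\frac12\operatorname{sign}(h-v)_F$ in (15). Then
$$\|(h-v)_F\|_1\le2\kappa, \tag{16}$$
and hence $\|v_F\|_1\le\sqrt\theta+2\kappa\le2\sqrt\theta$. For any set $D$ with $\#D\le4\theta n$, inequality (6) with $y=\operatorname{sign}(v)_D$ and $U=F$ gives
$$\|v_D\|_1\le2L(4\theta)^{3/4}\sqrt\theta+\kappa\le\theta/16, \tag{17}$$
where we used $L\theta^{1/4}\le1/100$.

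Finally, take $h-h'=\operatorname{sign}(h)_{S\setminus T}$ in (15). By (17), $\|h_{S\setminus T}\|_1\le\kappa+\theta/16$. As $|h_i|>1/2$ on $S$,
$$\#(S\setminus T)/n\le\theta/8+2\kappa. \tag{18}$$

**Step 3: The core is large.** Fix one blocking set $T^0$, with associated $F^0$, $X^0$ and $v^0$. Define
$$J:=S\cup\{i\in I:|h_i-v^0_i|\ge\theta\}.$$
If $\#J<\theta n/2$, then (14) and (17) give
$$\begin{aligned}\|h\|_2^2&=\langle h,v^0\rangle_n+\langle h,h-v^0\rangle_n\\&\le\kappa+\theta\|h\|_1+\#J/n+\|v^0_J\|_1\\&\le\kappa+\theta^{3/2}+\theta/2+\theta/16\le\theta-\gamma .\end{aligned}$$
This would place $h$ in $\mathcal P_0$, which is impossible. So $\#J\ge\theta n/2$.

**Step 4: Every blocking set covers half of the core.** Let $T$ block $h$, with associated $F$, $X$ and $v$. By (12), $U:=F\cap F^0$ has at least $\epsilon n$ elements. By (16), $\|(v-v^0)_U\|_1\le4\kappa$. Apply (6) to $X-X^0$ with $y=\operatorname{sign}(v-v^0)$, and use (14). This gives
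$$\|v-v^0\|_1\le4L\kappa+2\kappa\le 6L\kappa .$$
Hence $\|(h-v^0)_F\|_1\le8L\kappa$, and so $\#(J\cap F)/n\le8L\kappa/\theta=8L\theta^2$. Since $J\setminus T=(S\setminus T)\cup(J\cap F)$, inequality (18) yields
$$\#(J\setminus T)/n\le\theta/8+2\theta^3+8L\theta^2\le\theta/4\le\#J/(2n).\qquad∎$$

*Proof of Theorem III.3.* We prove the following claim by induction on $j\ge0$.

> If $(I,K)$ satisfies (11) and $0\le K\le j\theta n/4$, then $[-1,1]^I$ contains a $(K,\beta^j/L,2\lambda)$-rewritable set.

For $j=0$ we have $K=0$, and the cube $[-1,1]^I$ works by Assumption III.1 with $U=I$.

Let $j\ge1$. We attach a set $B_h$ to two kinds of elements of $\mathcal P$.

- If $h\in\mathcal P_0$, let $B_h:=[-1,1]^{I\setminus S(h)}$.
- If some set blocks $h$, take its core $J$ from Lemma B.1, and put $I':=I\setminus J$ and $K':=K-\#J/2$. The lemma gives $0\le K'\le(j-1)\theta n/4$, and $(I',K')$ satisfies (11). By induction, choose a $(K',\beta^{j-1}/L,2\lambda)$-rewritable set $B_h\subset[-1,1]^{I'}$.

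Let $B$ be the union of the sets $h+\beta B_h$ over all such $h$. The elements of $B_h$ vanish on $S(h)$, so $B\subset[-1,1]^I$. The choice $h=0$ shows that $B\supset[-\beta,\beta]^I$.

Now let $y=h+\beta s$ with $s\in B_h$, let $T\subset I$ with $\#T\le K$, and let $\|z\|_\infty\le\beta^j/L$.

**Case 1: $T$ blocks $h$.** By Lemma B.1, $\#(T\cap I')\le K'$. So there is $s'\in B_h$ that agrees with $s$ on $T\cap I'$ and satisfies $\nu(s'-z/\beta)\le2\lambda$. Both $s$ and $s'$ vanish on $J$. Thus $y':=h+\beta s'\in B$ agrees with $y$ on $T$, and
$$\nu(y'-z)\le\lambda+2\beta\lambda\le2\lambda .$$

**Case 2: $T$ does not block $h$.** Choose $h^1\in\mathcal P_0$ with $h^1_T=h_T$. The vector $s_T$ vanishes on $S(h^1)$, because $S(h^1)\cap T=S(h)\cap T$. By (12) and Assumption III.1, there is $u$ supported on $I\setminus(T\cup S(h^1))$ with
$$\|u\|_\infty\le2L,\qquad \nu(h^1+s_T-u)\le2\eta\le\lambda .$$
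Put
$$h^2:=h^1+\beta(s_T-u)=(1-\beta)h^1+\beta(h^1+s_T-u).$$
Then $h^2_T=y_T$ and $\nu(h^2)\le\lambda$. The difference $h^2-h^1$ vanishes on $S(h^1)$ and has entries of magnitude at most $2L\beta=\gamma/2$. Hence $h^2\in[-1,1]^I$ and $\|h^2\|_2^2\le\|h^1\|_2^2+\gamma\le\theta$. So $h^2\in\mathcal P$.

If $T$ blocks $h^2$, then $h^2=h^2+\beta\cdot0\in B$, and Case 1 applied to this vector provides $y'$.

Otherwise choose $h^3\in\mathcal P_0$ with $h^3_T=y_T$. As $\|z/\beta\|_\infty\le1/L$, Assumption III.1 gives $s'$ supported on $I\setminus(T\cup S(h^3))$ with $\|s'\|_\infty\le1$ and $\nu(s'-z/\beta)\le\eta$. Then $y':=h^3+\beta s'\in B$ agrees with $y$ on $T$, and $\nu(y'-z)\le\lambda+\beta\eta\le2\lambda$.

This proves the claim. Apply it with $I=[n]$, $K=(1/2-\epsilon)n$ and $j=\lceil2/\theta\rceil$. The theorem follows with $\alpha:=\beta^j/L$ and $\Lambda:=2/\kappa$. ∎

## Appendix C: Proof of Proposition III.5

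**Lemma C.1.** For every $\delta\in(0,1)$ there are $C,c'>0$ such that the following holds with probability at least $1-e^{-c'n}$ when $A$ is Gaussian and $n\ge Cd$. We have $\|A\|_{\rm op}\le2\sqrt n$, and for all $t\ge0$ and all symmetric $X$,
$$\Big|\frac1n\sum_i(|a_i^\top Xa_i|-t)_+-\mathbb E(|Q_X|-t)_+\Big|\le\delta\|X\|_* . \tag{19}$$

*Proof.* By homogeneity, it suffices to bound by $\delta$ the supremum $D_t(A)$ of the left side over $\|X\|_*\le1$.

Fix $t$, and let $s_i$ be independent random signs. Symmetrization and the contraction principle [18, Thm. 4.12] give
$$\mathbb ED_t\le4\,\mathbb E\Big\|\frac1n\sum_is_ia_ia_i^\top\Big\|_{\rm op}=O(\sqrt{d/n}).$$
The last bound follows by splitting the sum according to the sign and applying the Gaussian sample covariance estimate [19, Sec. 4.6] to each part.

Let $\|A\|_{\rm op},\|A'\|_{\rm op}\le2\sqrt n$. For a unit vector $x$, the Cauchy–Schwarz inequality gives
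$$\frac1n\sum_i\big|\langle a_i,x\rangle^2-\langle a_i',x\rangle^2\big|\le\frac4{\sqrt n}\|A-A'\|_F .$$
By the spectral decomposition of $X$, the same bound holds for $|D_t(A)-D_t(A')|$.

Put $\delta_0:=\delta/3$. For $n\ge4d$, the event $\|A\|_{\rm op}\le2\sqrt n$ fails with probability at most $e^{-n/8}$. For large $C$, Markov's inequality shows that the set $\{\|A\|_{\rm op}\le2\sqrt n,\ D_t\le\delta_0/2\}$ has probability at least $1/2$. Gaussian isoperimetry, applied to its neighborhood of radius $\delta_0\sqrt n/8$, gives
$$\mathbb P(D_t>\delta_0)\le e^{-\delta_0^2n/128}+e^{-n/8}.$$

Take a union bound over $t\in\{0,\delta_0,\dots,\lceil3/\delta_0^2\rceil\delta_0\}$. Both terms in (19) are 1-Lipschitz and nonincreasing in $t$. Hence $D_t\le3\delta_0$ between grid points. At the last grid point, $\mathbb E(|Q_X|-t)_+\le3/t\le\delta_0$, so both terms lie in $[0,2\delta_0]$ from there on. Enlarging $C$ absorbs the size of the grid into the probability bound. ∎

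*Proof of Proposition III.5.* We work on the event of Lemma C.1, with $\delta$ chosen below. Part (c) holds there. Let $X\ne0$, $v:=\mathcal A(X)$ and $\sigma:=\sigma(X)$.

**Lower bound.** Put $t:=(\epsilon/(2C_1))^2\sigma$. By Fact II.6(b), $\mathbb E\min\{|Q_X|,t\}\ge(1-\epsilon/2)t$. Since $\min\{|s|,t\}=|s|-(|s|-t)_+$, inequality (19) gives
$$\frac1n\sum_i\min\{|v_i|,t\}\ge(1-\epsilon/2)t-2\delta\|X\|_* .$$
If $\#U\ge\epsilon n$, the indices outside $U$ contribute at most $(1-\epsilon)t$. With $c_\epsilon:=\epsilon^3/(8C_1^2)$, we obtain
$$\|v_U\|_1\ge c_\epsilon\sigma-2\delta\|X\|_* . \tag{20}$$

**Upper bound.** Let $\#D=sn>0$, and now put $t:=7\sigma s^{-1/8}$. By (19) and Fact II.6(a),
$$\|v_D\|_1\le st+t^{-7}\,\mathbb E|Q_X|^8+\delta\|X\|_*\le14\sigma s^{7/8}+\delta\|X\|_* .$$
Apply this to the level sets $D=\{i:|y_i|>\xi\}$, for which $s\le\min\{1,(\|y\|_{4/3}/\xi)^{4/3}\}$. Integrating over $0<\xi<\|y\|_\infty$ gives
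$$\langle y,v\rangle_n\le98\,\sigma\|y\|_{4/3}+\delta\|y\|_\infty\|X\|_* . \tag{21}$$

Set $L:=98/c_\epsilon$ and $\delta:=\min\{\eta/(2L+1),c_\epsilon/8\}$. Then (20) and (21) imply (6), which proves (a).

If $\Delta$ has at most one negative eigenvalue, then $\|\Delta\|_*\le\operatorname{tr}\Delta+2\|\Delta\|_F\le2\sigma(\Delta)$. So (20) gives $\|\mathcal A(\Delta)\|_1\ge c_\epsilon\|\Delta\|_*/4$, which proves (b). ∎

## Appendix D: Proofs of Lemma III.8 and Theorem III.10

*Proof of Lemma III.8.* The function $\psi$ is the maximum of the seminorm $\sum_S\omega_SR_S$ and the seminorms
$$\omega_S\|P_S\,\cdot\|_{\mathcal V}+\sum_{S'\ne S}\omega_{S'}R_{S'} .$$
If $\psi(z)=0$, then $R_{[m]}(z)=0$ and $P_{[m]}z=0$, so $z=0$. Thus $\psi$ is a norm.

We have $P_S(z+\mathcal CZ)=P_Sz+Z$ and $R_S(z+\mathcal CZ)=R_S(z)$. This gives the value of $\psi(\mathcal CZ)$, and it shows that (9) only needs to be proved for $\psi_0$.

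Let $s:=\|e\|_0$, and let $S_0$ be the zero set of $e$. By the choice of $M$,
$$\#(S\cap S_0)\ge q\quad\Longrightarrow\quad\|P_Se\|_{\mathcal V}\le R_S(e). \tag{22}$$

**Case 1: $s<(m-q+1)/2$.** Then $S_0$ is admissible, and it meets every admissible set in at least $q$ indices. By (22), $\psi_0(e)=0$. The term $S=S_0$ gives $\psi_0(e+\mathcal CZ)\ge\omega_{S_0}\|Z\|_{\mathcal V}$, which is (9).

**Case 2: $s\ge(m-q+1)/2$.** If $\psi_0(e)=0$, then (9) follows from $\psi_0\ge0$. Otherwise let $S$ attain the maximum at $e$. By (22), $\#S\le q-1+s$, so $\omega_S\le s-(m-q+1)/2$. Now (9) follows from $\psi_0(e+\mathcal CZ)\ge\psi_0(e)-\omega_S\|Z\|_{\mathcal V}$. ∎

*Proof of Theorem III.10.* Put $\delta:=\epsilon/28$.

**Step 1: Concentration.** We show that, with probability at least $1-2e^{-N}$,
$$\frac1N\sum_j\big|\|G_jx\|^2-1\big|\le\delta\qquad\text{for all unit vectors }x. \tag{23}$$
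It suffices to bound by $\delta$ the operator norm of $N^{-1}\sum_js_j(G_j^\top G_j-I_d)$ for all $s\in\{\pm1\}^N$.

For fixed $s$ and unit $x$, the quadratic form of this matrix is an average of $rN$ independent variables $\pm(\chi_1^2-1)$. It exceeds $\delta/2$ in magnitude with probability at most $2e^{-rN\delta^2/32}\le2e^{-4N}$. A union bound over all $s$ and a $1/4$-net of size at most $9^d\le9^N$ proves (23).

**Step 2: Near-isometry.** Let $\Delta$ have at most one negative eigenvalue. We claim that
$$\frac1N\sum_j\big|\|G_j\Delta G_j^\top\|_*-\|\Delta\|_*\big|\le7\delta\|\Delta\|_* . \tag{24}$$
For $\Delta\succeq0$ this follows directly from (23). Otherwise write
$$\Delta=\sum_{k\ge1}\lambda_kv_kv_k^\top-\lambda_0v_0v_0^\top$$
with orthonormal $v_k$ and $\lambda_k\ge0$. For $G=G_j$, choose a unit vector $g$ with $Gv_0=\|Gv_0\|g$. The triangle inequality, and pairing with the orthogonal matrix $I_r-2gg^\top$, give
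$$0\le\sum_{k\ge0}\lambda_k\|Gv_k\|^2-\|G\Delta G^\top\|_*\le2\sum_{k\ge1}\lambda_k\langle g,Gv_k\rangle^2 .$$
With $t:=|\langle g,Gv_k\rangle|\le\|Gv_k\|$, we have
$$t^2=t\|Gv_0\|+t(t-\|Gv_0\|)\le|\langle Gv_0,Gv_k\rangle|+\big|\|Gv_k\|^2-\|Gv_0\|^2\big| .$$
By (23) and polarization, the right side has average at most $3\delta$ over $j$. One more use of (23) gives (24).

**Step 3: Sharpness.** The $j$-th block of $\mathcal A(\Delta)$ is $\mathcal C(G_j\Delta G_j^\top)$. For $\|e\|_0\le(1/2-\epsilon)n$, the numbers
$$\pi_j:=\frac{m-q+1}{2m}-\frac{\|e^{(j)}\|_0}m$$
lie in $[-1,1]$ and have average at least $\epsilon/2$. By (9) and (24),
$$\varphi(e+\mathcal A(\Delta))-\varphi(e)\ge\frac1N\sum_j\pi_j\|G_j\Delta G_j^\top\|_*\ge\Big(\frac\epsilon2-7\delta\Big)\|\Delta\|_*=\frac\epsilon4\|\Delta\|_* .$$
Finally, $\varphi(\mathcal A(xx^\top))\le(2N)^{-1}\sum_j\|G_jx\|^2\le\|x\|^2$. ∎

## Appendix E: Proof of Theorem IV.1

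We may assume that $K>p^\star n$.

**Step 1: Restriction to a subspace.** For a nonzero subspace $E\subset\mathbb R^d$, let $n(E)$ be the number of vectors $a_i$ that are not orthogonal to $E$. We have $n(E)>K$. Otherwise (3) would fail for $u=v\in E\setminus\{0\}$ and $e=-(Au)\odot(Au)$.

Among the minimizers of $n(E)/\dim E$, choose one of the smallest dimension $k$, and put $n':=n(E)$. Since $n'/k\le n/d$, we have $k\ge p^\star d$. Let $N_j$ be the minimum of $n(E')$ over the $j$-dimensional subspaces $E'\subset E$. The choice of $E$ gives
$$N_j-jn'/k\ge1/k\quad(1\le j<k),\qquad N_k=n' .$$
From now on we take $u,v\in E\cong\mathbb R^k$, replace each $a_i$ by its projection onto $E$, and keep only the $n'$ nonzero projections.

**Step 2: Radial isotropic position.** We show that $\Psi(\Sigma):=\sum_i\log(a_i^\top\Sigma a_i)$ attains its minimum over the positive definite matrices with determinant one.

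Let $\Sigma$ have eigenvalues $e^{\lambda_1}\ge\dots\ge e^{\lambda_k}$ and orthonormal eigenvectors $v_1,\dots,v_k$. By compactness of the orthogonal group, there is $\xi>0$, independent of $\Sigma$, such that for each $j$ at least $N_j$ indices satisfy $\max_{l\le j}|\langle a_i,v_l\rangle|\ge\xi$. Let $j(i)$ be the first $j$ with $|\langle a_i,v_j\rangle|\ge\xi$. Summation by parts and $\sum_j\lambda_j=0$ give
$$\Psi(\Sigma)-2n'\log\xi\ge\sum_i\lambda_{j(i)}\ge\sum_{j<k}(\lambda_j-\lambda_{j+1})\Big(N_j-\frac{jn'}k\Big)\ge\frac{\lambda_1-\lambda_k}k .$$
So the sublevel sets are compact, and a minimizer $\Sigma$ exists.

Put $\hat a_i:=\Sigma^{1/2}a_i/\|\Sigma^{1/2}a_i\|$. The first-order condition reads $\sum_i\hat a_i\hat a_i^\top=(n'/k)I_k$. Hence
$$\sum_{i,j}\langle\hat a_i,\hat a_j\rangle^2=n'^2/k. \tag{25}$$

**Step 3: Reduction to a weighted $\ell_1$ loss.** Put $\bar\ell_i(t):=\ell_i(t)+\ell_i(-t)$. Let $w=(Au)\odot(Av)$ with $u,v\in E\setminus\{0\}$, and let $\#T\le K$. For $s>0$, apply (3) to $\pm sw$ with $e=\mp sw_T$, and add the two inequalities:
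$$\sum_{i\in T}\bar\ell_i(s|w_i|)<\sum_{i\notin T}\bar\ell_i(s|w_i|). \tag{26}$$
In particular, the retained functions $\bar\ell_i$ are not all zero.

Integrate (26) against $s^{-2}ds$ over $[1/R,R]$. For $w_i\ne0$, the $i$-th term becomes
$$|w_i|\int_{|w_i|/R}^{|w_i|R}\frac{\bar\ell_i(t)}{t^2}\,dt=|w_i|\big(H_i(R)+O(1)\big),\qquad H_i(R):=\int_{1/R}^R\frac{\bar\ell_i(t)}{t^2}\,dt .$$
The error is bounded uniformly in $R$ because $\bar\ell_i(t)/t$ is bounded.

If every $H_i(R)$ converges as $R\to\infty$, let $\omega_i$ be its limit, which is also the limit of the integral on the left. Otherwise let $(\omega_i)_i$ be a cluster point of $(H_i(R)/\sum_jH_j(R))_i$. In both cases the weights are nonnegative, not all zero, and independent of $w$ and $T$. They satisfy
$$\sum_{i\in T}\omega_i|w_i|\le\sum_{i\notin T}\omega_i|w_i|\qquad(\#T\le K). \tag{27}$$

**Step 4: A random pair of signals.** Put $\delta:=\min\{(K/n-p^\star)/3,\ 1/10\}$, and choose $\rho$ with $p(\rho)\le p^\star+\delta$. Choose $t<t_\rho$ with $\mathbb P(|\zeta_\rho|>t)=p(\rho)+\delta$. We have $p(\rho)\le1/2$ and $1\le\mathbb E\zeta_\rho^2\le3$. Fact II.6(b) therefore gives $t\ge t_*$ for an absolute constant $t_*>0$.

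Let $g,g''$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $g':=\rho g+\sqrt{1-\rho^2}\,g''$. Take $u=\Sigma^{1/2}g$ and $v=\Sigma^{1/2}g'$. Then $w_i=\|\Sigma^{1/2}a_i\|^2Z_i$, where $Z_i:=\langle\hat a_i,g\rangle\langle\hat a_i,g'\rangle$ has the law of $\zeta_\rho$.

Let $\pi_i$ be proportional to $\omega_i\|\Sigma^{1/2}a_i\|^2$ with $\sum_i\pi_i=1$, and define
$$T:=\{i:|Z_i|>t\},\qquad Y:=\sum_{i\in T}\pi_i|Z_i|-\sum_{i\notin T}\pi_i|Z_i| .$$
The definition of $t_\rho$ gives
$$\mathbb EY=2\,\mathbb E\big[|\zeta_\rho|\mathbf 1\{t<|\zeta_\rho|\le t_\rho\}\big]\ge2t_*\delta .$$
Also $\mathbb EY^2\le3$. By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)\ge t_*^2\delta^2$.

By (27), the event $Y>0$ forces
$$\#T>K\ge(p^\star+3\delta)n'\ge\mathbb E\#T+\delta n' .$$
The indicator of $i\in T$ is an even function of the standard Gaussian pair $(\langle\hat a_i,g\rangle,\langle\hat a_i,g''\rangle)$. Its Hermite expansion has no linear term, so the indicators of $i\in T$ and $j\in T$ have covariance at most $\langle\hat a_i,\hat a_j\rangle^2/4$. By (25) and Chebyshev's inequality,
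$$t_*^2\delta^2\le\mathbb P(Y>0)\le\frac1{4k\delta^2}.$$
Thus $\delta\le(4t_*^2p^\star d)^{-1/4}$. Since $K<n$, the definition of $\delta$ gives $K/n-p^\star\le10\delta$, and the theorem follows. ∎
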